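# Exponential Acceleration via Regularization at the Edge of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Using central flows, Cohen et al. (2025) argued that adaptive optimizers are fast partly because their oscillations lower the curvature, which lets them take larger steps later. They called this *acceleration via regularization*, and supported it with heuristics and experiments. We prove that the effect occurs and can be exponentially large. We study depth-$N$ networks in which blocks of weights are multiplied by trainable gains, including deep diagonal and deep linear convolutional networks. When the curvatures of the blocks differ by a factor $\kappa$, Scalar RMSProp with a constant learning rate reaches a fixed accuracy in $\tilde O(\kappa^{4/N})$ steps, up to factors polynomial in the depth, the number of blocks and the remaining conditioning. On an explicit least-squares problem, at depth $\log_2\kappa$, it needs $\mathrm{polylog}(\kappa)$ steps. On the same problem, every locally stable step size rule needs $\Omega(\kappa)$ steps, and even conjugate gradients needs $\Omega(\sqrt\kappa)$ steps on the linearized network. The analysis is discrete, deterministic and non-asymptotic, and allows any number of unstable eigenvalues.

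## 1 Introduction

Most convergence analyses treat curvature as given. The optimizer may estimate it and choose its step size accordingly, but must then accept the resulting rate. Cohen et al. (2025) proposed that adaptive optimizers do more. At the edge of stability, Scalar RMSProp uses an effective step size close to $2/S(w)$, where the *sharpness* $S(w)$ is the top Hessian eigenvalue. Meanwhile, its oscillations push $S(w)$ down. In their experiments, a flow that kept the first effect and dropped the second trained more slowly.

Two questions remain. Can the speedup be proved for the real algorithm, and how large can it be? Showing that an optimizer tracks its central flow in some limit does not answer them. We need a count of steps, uniform in the conditioning, over a run in which the curvature changes by many orders of magnitude.

In this paper we obtain such a count for networks with multiplicative gains. The key observation is that, although oscillations make the loss erratic, they steadily drain a quantity that gradient flow conserves. This leads to the following principle.

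> The total squared length of all steps has a fixed budget, even at step sizes far above the initial stability threshold. An optimizer that keeps taking steps of length about $\eta$ must therefore finish within about $1/\eta^2$ steps.

Section 3 establishes the budget for arbitrary step size rules. Section 4 applies it to Scalar RMSProp and compares against methods that leave the curvature alone. On a single least-squares problem, at depth $\log_2\kappa$, we obtain:

| Method | Steps to reduce the loss 100-fold |
|---|---|
| Gradient descent on the network, with any step sizes at most $2/S(w_t)$ | $\Omega(\kappa)$ |
| Any step sizes, momentum or conjugate gradients, on the linearized network | $\Omega(\sqrt\kappa)$ |
| Scalar RMSProp on the network | $\mathrm{polylog}(\kappa)$ |

For Scalar RMSProp with the usual $\epsilon$-dampening, we also prove that the sharpness on this problem falls from at least $\kappa$ to $O(\log^2\kappa)$. All proofs are in Appendix A.

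## 2 Related Work

**Edge of stability.** Cohen et al. (2021) documented the edge of stability, and Damian et al. (2023) explained how oscillations reduce sharpness. Central flows (Cohen et al., 2025) have since been derived perturbatively (Berthier, 2026) and studied through averaging (arXiv:2612.30515). Sharpness reduction by normalized gradient descent is analyzed by Arora et al. (2022) and Josz (2026). These works describe where the trajectory goes. We know of no earlier proof that sharpness reduction gives Scalar RMSProp a better dependence on the condition number.

**Broken conservation laws.** Gradient flow conserves differences between squared layer norms (Du et al., 2018). Finite steps break these laws (Kunin et al., 2021) and tend to balance the layers (Wang et al., 2022). Even et al. (2023) use the exact decay to characterize the solutions found by two-layer diagonal networks, and Elosegui Borras and Arvanitidis (2026) compute the drift under the central flow. Our identity (4) is of this known kind. What is new is the global control of the decay, and the resulting complexity separation.

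**Implicit step size tuning.** With normalization layers, weight norms act like the accumulators of an adaptive method (Wu et al., 2018; Arora et al., 2019; Tanaka and Kunin, 2021). This is the closest precedent for our mechanism. Arora et al. (2018) proposed that depth accelerates training through the preconditioner it induces in gradient flow. The speedup here has a different source, since it vanishes at stable step sizes.

**Acceleration by large steps.** Unstable steps accelerate gradient descent on smooth convex functions (Altschuler and Parrilo, 2023), on logistic regression (Wu et al., 2024; Zhang et al., 2025), and in a two-layer classification example (Tyurin, 2025). On our example, no step size schedule can beat $\sqrt\kappa$ while the curvature is held fixed. Explicit algorithms for finding diagonal preconditioners also exist (Kunstner et al., 2023; Jambulapati et al., 2023). Our optimizer, by contrast, stores only one scalar besides the weights.

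## 3 Gradient Methods on Networks with Gains

### 3.1 The Setting

Let $\ell(\theta)$ be a $C^1$ loss whose argument has $m$ blocks $\theta_1,\dots,\theta_m$ of arbitrary dimensions. Fix a depth $N\ge2$ and put $n=N-1$. The network has scalar gains $u_{j,k}$ and weight vectors $a_j$, with
$$\theta_j=u_{j,1}\cdots u_{j,n}\,a_j,\qquad w=(u,a),\qquad L(w)=\ell(\theta(w)).$$
Training starts from $u_{j,k}=1$ and $a_j=0$. The gains and weights may be real or complex. We write $(x,y)=\sum_i x_i\bar y_i$ and $\langle x,y\rangle=\operatorname{Re}(x,y)$.

The blocks have curvature scales $\lambda_j\in[1,\kappa]$, which the optimizer does not know. Define
$$\|x\|_\Lambda^2=\sum_j\lambda_j|x_j|^2,\qquad \|x\|_{\Lambda^{-1}}^2=\sum_j|x_j|^2/\lambda_j.$$

**Assumption 1.** There are a point $\theta^*$ and a number $\chi\ge1$ such that, for all $\theta$,
$$\langle\nabla\ell(\theta),\theta-\theta^*\rangle\ \ge\ \max\Big\{\|\nabla\ell(\theta)\|^2_{\Lambda^{-1}},\ \tfrac1\chi\|\theta-\theta^*\|_\Lambda^2\Big\}.$$
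Moreover, $\|\theta^*\|_\Lambda\le\rho:=1/(48N\sqrt\chi)$.

The first condition says that the problem would have condition number $\chi$ if each block had its own tuned step size. It holds whenever $\nabla\ell(\theta)=B(\theta)(\theta-\theta^*)$ with $\Lambda/\chi\preceq B(\theta)\preceq\Lambda$. This covers all losses with $\Lambda/\chi\preceq\nabla^2\ell\preceq\Lambda$. It also covers nonconvex ones, such as noiseless regression through a link function whose slope lies between positive constants. The blocks may be coupled. Integrating along a segment gives $\ell(\theta)-\ell(\theta^*)\le\frac12\|\theta-\theta^*\|_\Lambda^2$.

The second condition fixes the scale of the initialization. If instead $\|\theta^*\|_\Lambda\le R$, start the gains at $\alpha=(R/\rho)^{1/N}$. Dividing the weights by $\alpha$ and replacing $\ell$ by $\alpha^{-2N}\ell(\alpha^N\cdot)$ returns us to the setting above.

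**Examples.** One-dimensional real blocks give deep diagonal networks. Larger blocks give multi-branch models with fixed features and trainable multipliers. Deep linear convolutional networks, normalized as in Gunasekar et al. (2018), are complex diagonal networks in the Fourier basis. For them, our initialization means identity filters and a zero readout, and $\Lambda$ is a circulant matrix. The proofs use Assumption 1 only at the iterates, so it need only hold for real predictors.

### 3.2 The Dynamics of the Gains

Consider any method of the form
$$w_{t+1}=w_t-h_t\nabla L(w_t),\qquad h_t\ge0.\tag{1}$$
We call $h_t$ the *step size* and $s_t=\|w_{t+1}-w_t\|$ the *step length*. By symmetry, the $n$ gains of a block stay equal.

Fix one block and one step, and drop their indices. Let $u\ne0$ be the common gain, and set $U=|u|$, $v=h\nabla_j\ell$ and $\xi=(v,\theta)/U^2$. The chain rule gives
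$$u^+=(1-\xi)u,\qquad a^+=a-\bar u^{\,n}v,\qquad \theta^+=(1-\xi)^n(\theta-U^{2n}v).\tag{2}$$
The weights move by $p=U^n|v|$ and each gain moves by $q=U|\xi|$, so $s^2=\sum_j(p_j^2+nq_j^2)$. Squaring (2),
$$(U^+)^2=U^2-2\langle v,\theta\rangle+q^2,\qquad |a^+|^2=|a|^2-2\langle v,\theta\rangle+p^2.\tag{3}$$
Hence the *imbalance* $D=U^2-|a|^2$ obeys
$$D^+=D-p^2+q^2.\tag{4}$$

Gradient flow conserves $D$, however its time is rescaled, so under it no gain falls below $1$. Oscillations instead make $p^2$ accumulate in the sharpest blocks, and the gains of those blocks shrink.

**What the central flow predicts.** The following calculation is only motivation. Suppose that one real block oscillates, with $a\approx0$ and sharpness $S=\lambda u^{2n}$. The central flow for normalized gradient descent has oscillation variance about $\eta^2/4$, so it moves each gain at the rate
$$\frac{du}{dt}=-\frac2S\cdot\frac{\eta^2}8\cdot\frac{2S}u,\qquad\text{giving}\qquad S(t)=\lambda(1-\eta^2t)^n.$$
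The sharpness cancels from the first equation. Thus the time needed to halve $u^2$ does not depend on $\lambda$, while the sharpness falls by a factor $2^n$ in that time.

### 3.3 Deriving a Potential Function

#### 3.3.1 Warm-up: a Target at the Origin

Suppose that $\theta^*=0$, and ignore the small terms $q^2$. Then (3) and Assumption 1 show that $\sum_jU_j^2$ decreases at every step, whether or not the step is stable. If each $D_j$ stays positive, (4) also bounds the sum of all the $p_j^2$ by $m$.

A proof must overcome two obstacles. For a nonzero target, $\sum_jU_j^2$ is no longer monotone. Also, the oscillations of one block enter the gradients of the others, and could shrink their gains until they stop learning.

#### 3.3.2 The General Case

We address the first obstacle by correcting the potential:
$$F(w)=\sum_j\Big[U_j^2-2g_j\langle\theta_j-\theta_j^*,\theta_j^*\rangle\Big],\qquad g_j=\frac1{U_j^{2n}+n|\theta_j^*|^2/U_j^2}.\tag{5}$$
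For the second, we show that each imbalance has a floor matched to the curvature of its block. Define the limits
$$\bar h=\frac{\kappa^{-2/N}}{12\,mN},\qquad \bar s=\frac{\kappa^{-3/(2N)}}{300\,mN^{3/2}\sqrt\chi}.$$

**Theorem 1 (Step budget).** *Under Assumption 1, run (1) with any step sizes satisfying $h_t\le\bar h$ and $s_t\le\bar s$ for all $t<T$. Let $r_t=h_t\langle\nabla\ell(\theta(w_t)),\theta(w_t)-\theta^*\rangle\ge0$. Then $F(w_{t+1})\le F(w_t)-r_t$ for all $t<T$, and*
$$\sum_{t<T}s_t^2\le2m,\qquad \sum_{t<T}r_t\le2m.$$
*Up to time $T$, each $D_j$ is non-increasing and at least $(1-1/N)\lambda_j^{-1/N}$, and $\sum_jU_j^2\le2m$.*

The initial sharpness can be $\kappa$, so the theorem allows step sizes that exceed the initial stability threshold by a factor of order $\kappa^{1-2/N}/(mN)$. The loss may rise sharply during such a run, but $F$ never does.

## 4 Scalar RMSProp

### 4.1 The Convergence Rate

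Scalar RMSProp has a learning rate $\eta$, a memory parameter $\beta_2\in[0,1)$ and an optional dampening $\epsilon\ge0$. It is (1) with
$$\nu_t=\beta_2\nu_{t-1}+(1-\beta_2)\|\nabla L(w_t)\|^2,\qquad \nu_{-1}=0,\qquad h_t=\frac\eta{\sqrt{\nu_t+\epsilon}}.$$
The case $\beta_2=\epsilon=0$ is normalized gradient descent.

For $\delta\in(0,1]$, call an iterate *$\delta$-accurate* if $\|\theta-\theta^*\|_\Lambda^2\le\delta\rho^2$. Let $C$ denote an absolute constant, and put
$$\Gamma_\delta=N\log(2m)+\log\frac{2\kappa\chi}{(1-\beta_2)\delta}.$$

**Theorem 2 (Acceleration).** *Let Assumption 1 hold.*

*(a) Let $\epsilon=0$ and $0<\eta\le\sqrt{(1-\beta_2)\delta}\,\rho\bar h/(2\chi)$. Then Scalar RMSProp reaches a $\delta$-accurate iterate within $Cm\Gamma_\delta/\eta^2$ steps. For the largest allowed $\eta$, this is*
$$O\!\left(\frac{m^3N^4\chi^3\,\Gamma_\delta}{(1-\beta_2)\,\delta}\;\kappa^{4/N}\right).$$

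*(b) Let $\eta=\bar s\sqrt{1-\beta_2}$ and $\epsilon=(\eta/\bar h)^2$. Then $\theta(w_t)\to\theta^*$. For every $\delta$, the total number of iterates that are not $\delta$-accurate is*
$$O\!\left(\frac{m^3N^3\chi\,\Gamma_1}{1-\beta_2}\,\kappa^{3/N}+\frac{m^2N^3\chi^2}{\delta}\,\kappa^{2/N}\right).$$

For $N=\Theta(\log\kappa)$, both bounds are polylogarithmic in $\kappa$. Neither depends on the dimensions of the blocks.

The intuition is that a long run of short steps makes $\nu$ decay, which lengthens the steps again. The optimizer therefore keeps spending the budget of Theorem 1 until it is close to the solution.

### 4.2 Understanding the Speedup

Could the rate be explained by step size adaptation alone? We test this with two ablations. The first restricts the optimizer to locally stable steps, and is the discrete counterpart of the ablated flow of Cohen et al. (2025). The second allows arbitrary steps, but holds the curvature fixed by linearizing the network at initialization.

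**Theorem 3 (Separation).** *Let $\kappa=2^k$ with integer $k\ge4$, let $N\ge2$, and let $\beta_2\in[0,1)$. There is a least-squares loss with minimum value zero that satisfies Assumption 1 with $m=k+1$ real blocks and $\chi=2$, and for which the following hold.*

1. ***Stable steps are slow.*** *Every method (1) with $h_t\le2/S(w_t)$ has $L(w_t)\ge L(w_0)/8$ for all $t\le\kappa/40$.*
2. ***Fixed curvature is slow.*** *On the linearized network, every method whose steps lie in the span of the gradients seen so far has loss at least $L(w_0)/8$ for all $t\le\sqrt\kappa/4$.*
3. ***Scalar RMSProp lowers the curvature.*** *We have $S(w_0)\ge\kappa$, while the run in Theorem 2(b) converges to a minimizer $w_\infty$ with $S(w_\infty)\le2400\,mN\kappa^{2/N}$.*

Take $N=k$ and fix $\beta_2$. On this problem, Theorem 2(a) reduces the loss 100-fold in $O(\log^9\kappa)$ steps. This gives the table in Section 1. The second lower bound covers gradient descent with any schedule, momentum methods, conjugate gradients, and Scalar RMSProp itself.

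## 5 Discussion

### 5.1 Modeling decisions

**Why gains?** Lowering the sharpness helps only if it does not slow the remaining directions by the same factor. Gains provide a simple way to meet this condition, because each block can be rescaled separately.

**Why depth?** Depth determines how much sharpness can be removed. Take a scalar block with loss $\frac\kappa2(\theta-\theta^*)^2$ and $\theta^*=\rho/\sqrt\kappa$. By the AM–GM inequality, every minimizer has sharpness at least
$$N\kappa|\theta^*|^{2-2/N}=N\rho^{2-2/N}\kappa^{1/N}.$$
So an exponent of order $1/N$ is unavoidable for the final sharpness.

### 5.2 Takeaways

**The network can hold the preconditioner.** Scalar RMSProp uses one step size for all weights, yet it nearly removes the dependence on $\kappa$, as tuned per-block step sizes would. The oscillations record the required scales in the gains.

**Regularization widens the useful range of learning rates.** At fixed sharpness $\kappa$, an oscillation of length $\eta$ costs about $\kappa\eta^2$ in loss, which suggests taking $\eta$ of order $\kappa^{-1/2}$. Theorem 2(a) allows $\eta$ to scale as $\kappa^{-2/N}$, and its bound on the training time is proportional to $\eta^{-2}$.

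## 6 Limitations

Our results concern networks with scalar gains and losses satisfying Assumption 1. They do not cover general trainable nonlinear features, momentum, or per-coordinate RMSProp. An optimizer with explicit per-block step sizes can also solve these problems quickly, and Theorem 3 makes no claim against such methods. Finally, the constants and exponents are not optimized, so the bounds separate only for very large $\kappa$.

## 7 Conclusion

We have proved that acceleration via regularization occurs for the discrete Scalar RMSProp algorithm. On a deep network it can replace a linear dependence on the condition number by a polylogarithmic one. Neither stable step size adaptation nor long steps at fixed curvature can reproduce this improvement.

## References

- Altschuler, J. and Parrilo, P. (2023). Acceleration by stepsize hedging I.
- Arora, S., Cohen, N. and Hazan, E. (2018). On the optimization of deep networks: implicit acceleration by overparameterization.
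- Arora, S., Li, Z. and Lyu, K. (2019). Theoretical analysis of auto rate-tuning by batch normalization.
- Arora, S., Li, Z. and Panigrahi, A. (2022). Understanding gradient descent on the edge of stability in deep learning.
- Averaging principles for central flows at the edge of stability (2026). arXiv:2612.30515.
- Berthier, R. (2026). The multiple timescales of gradient descent on the edge of stability. arXiv:2609.01034.
- Cohen, J., Kaur, S., Li, Y., Kolter, J. Z. and Talwalkar, A. (2021). Gradient descent on neural networks typically occurs at the edge of stability.
- Cohen, J., Damian, A., Talwalkar, A., Kolter, J. Z. and Lee, J. D. (2025). Understanding optimization in deep learning with central flows. arXiv:2410.24206.
- Damian, A., Nichani, E. and Lee, J. D. (2023). Self-stabilization: the implicit bias of gradient descent at the edge of stability.
- Du, S., Hu, W. and Lee, J. D. (2018). Algorithmic regularization in learning deep homogeneous models.
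- Elosegui Borras, N. and Arvanitidis, G. (2026). Symmetry breaking at the edge of stability via central flow analysis. arXiv:2611.06718.
- Even, M., Pesme, S., Gunasekar, S. and Flammarion, N. (2023). (S)GD over diagonal linear networks.
- Greenbaum, A. (1979). Comparison of splittings used with the conjugate gradient algorithm.
- Gunasekar, S., Lee, J. D., Soudry, D. and Srebro, N. (2018). Implicit bias of gradient descent on linear convolutional networks.
- Jambulapati, A., Li, J., Musco, C., Shiragur, K., Sidford, A. and Tian, K. (2023). Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.
- Josz, C. (2026). Implicit regularization of normalized gradient descent. arXiv:2602.08177.
- Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D. and Tanaka, H. (2021). Neural mechanics: symmetry and broken conservation laws in deep learning dynamics.
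- Kunstner, F., Portella, V., Schmidt, M. and Harvey, N. (2023). Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527.
- Tanaka, H. and Kunin, D. (2021). Noether's learning dynamics.
- Tyurin, A. (2025). Gradient descent as a perceptron algorithm: understanding dynamics and implicit acceleration.
- Wang, Y., Chen, M., Zhao, T. and Tao, M. (2022). Large learning rate tames homogeneity.
- Wu, J., Bartlett, P., Telgarsky, M. and Yu, B. (2024). Large stepsize gradient descent for logistic loss.
- Wu, X., Ward, R. and Bottou, L. (2018). WNGrad: learn the learning rate in gradient descent.
- Zhang, R., Wu, J., Lin, L. and Bartlett, P. (2025). Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes.

## Appendix A: Proofs

### A.1 Preliminaries

Write $e=\theta-\theta^*$, $\omega_j=\lambda_j^{-1/(2N)}$ and $\omega=\kappa^{-1/(2N)}$. Then $\omega\le\omega_j\le1$, and
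$$\bar h=\frac{\omega^4}{12mN},\qquad \bar s=\frac{\omega^3}{300mN^{3/2}\sqrt\chi}.$$
Call a step *admissible* if $h\le\bar h$ and $s\le\bar s$. For such a step,
$$\sum_j|v_j||e_j|\le\sqrt\chi\,r,\qquad \sum_j|v_j|^2/\lambda_j\le\bar h\,r.\tag{6}$$
The first inequality uses Cauchy–Schwarz and the geometric mean of the two bounds in Assumption 1. The second uses the first of those bounds.

Call a state *good* if $D_j\ge(1-1/N)\omega_j^2$ for every $j$. The initial state is good. Since $(1-1/N)^N\ge1/4$ and $|\theta_j^*|\le\rho/\sqrt{\lambda_j}$, every block of a good state satisfies
$$U^2\ge\omega^2/2,\qquad \lambda_jU^{2N}\ge\tfrac14,\qquad |\theta|\le U^N,\qquad |\theta^*|\le2\rho U^N.\tag{7}$$
Because $g\le U^{-2n}$, it follows that $|2g\langle e,\theta^*\rangle|\le8\rho U^2\le U^2/12$. At a good state, therefore,
$$\tfrac{11}{12}\sum_jU_j^2\le F\le\tfrac{13}{12}\sum_jU_j^2.\tag{8}$$

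### A.2 The Step Budget

**Lemma 1.** *An admissible step from a good state satisfies $F^+\le F-r$, $N\sum_jq_j^2\le r/48$, and $D_j^+\le D_j$ for every $j$.*

*Proof.* We work in one block except where a sum is shown.

*Second-order terms.* Put $y=|v|\max\{|\theta|,|\theta^*|\}/U$. By (7), $q\le y\le p\le\bar s$. Hence $D^+\le D$ by (4), and
$$n|\xi|=nq/U\le\sqrt2\,n\bar s/\omega\le\tfrac14.$$

If $|\theta|\ge2|\theta^*|$, then $|\theta|\le2|e|$, so $y^2\le2\bar s|v||e|/U\le3\bar s|v||e|/\omega$. Otherwise,
$$y^2\le\frac{4|v|^2|\theta^*|^2}{U^2}\le\frac{8\rho^2|v|^2}{\lambda_j\omega^2}.$$
Summing and using (6),
$$\sum_jy_j^2\le\Big(\frac{3\sqrt\chi\,\bar s}\omega+\frac{8\rho^2\bar h}{\omega^2}\Big)r\le\frac r{48N}.\tag{9}$$
This proves the claim about $q$.

*Change in $\theta$.* Let $\psi=(1-\xi)^n$. Since $n|\xi|\le1/4$, we have $|\psi-1|\le2n|\xi|$ and $|\psi-1+n\xi|\le n^2|\xi|^2$. By (2),
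$$\theta^+-\theta=-U^{2n}v-n\xi\theta+E,\qquad |E|\le n^2|\xi|^2|\theta|+2n|\xi|U^{2n}|v|.$$
Using (7) and $16n\rho\le1$,
$$g\,|\langle E,\theta^*\rangle|\le2\rho n^2q^2+2nqy\le3ny^2.$$

The definition of $g$ gives the identity
$$\langle U^{2n}v+n\xi\theta,\theta^*\rangle=\frac{\langle v,\theta^*\rangle}g+\frac n{U^2}\operatorname{Re}\big[(v,e)(\theta,\theta^*)+(v,\theta^*)(e,\theta^*)\big].$$
By (7), the bracket has modulus at most $4\rho U^{2N}|v||e|$. Therefore
$$\big|g\langle\theta^+-\theta,\theta^*\rangle+\langle v,\theta^*\rangle\big|\le4n\rho|v||e|+3ny^2.\tag{10}$$

*Change in $g$.* Each of the two terms in $1/g$ changes by a factor between $(1-|\xi|)^{2n}$ and $(1-|\xi|)^{-2n}$. Hence $|g^+-g|\le4n|\xi|U^{-2n}$. Also, by (2),
$$|e^+|\le|e|+2n|\xi||\theta|+2U^{2n}|v|.$$
Combining these with $|\xi|\le|v||\theta|/U^2$ and (7),
$$\big|(g^+-g)\langle e^+,\theta^*\rangle\big|\le8n\rho|v||e|+16\rho n^2q^2+8nqy\le8n\rho|v||e|+9ny^2.\tag{11}$$

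*Conclusion.* By (3), (10) and (11), the contribution of the block to $F^+-F$ is at most
$$-2\langle v,e\rangle+24n\rho|v||e|+(24n+1)y^2.$$
Summing over the blocks and applying (6) and (9),
$$F^+-F\le-2r+24N\rho\sqrt\chi\,r+\frac{24N}{48N}\,r=-r.\qquad\blacksquare$$

The next lemma shows that a block whose gain is already small loses very little more of it.

**Lemma 2.** *For an admissible step from a good state, every block with $D_j\le\omega_j^2$ satisfies $p_j^2\le\omega^2r/(4mN)$.*

*Proof.* First suppose $|a|^2\le U^2/N$. Then $U^2\le(1+1/n)\omega_j^2$, so
$$U^{2n}\le3\omega_j^{2n}=\frac3{\lambda_j\omega_j^2}.$$
By (6), $p^2=U^{2n}|v|^2\le3\bar hr/\omega^2=\omega^2r/(4mN)$.

Now suppose $|a|^2>U^2/N$. Then $|\theta|>U^N/\sqrt N\ge2|\theta^*|$, so $|e|\ge U^N/(2\sqrt N)$. Thus $p\le2\sqrt N|v||e|/U$. By (6) and (7),
$$p^2\le\bar s\,p\le\frac{3\sqrt{N\chi}\,\bar s\,r}\omega=\frac{\omega^2r}{100mN}.\qquad\blacksquare$$

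**Proof of Theorem 1.** We show by induction that every state is good. Suppose that the states at times $0,\dots,t$ are good, where $t<T$.

Lemma 1 and (8) give $\sum_{\tau<t}r_\tau\le13m/12$, and also $\sum_jU_j^2\le13m/11\le2m$ at time $t$. For the current step, (7) gives
$$r_t\le\sum_j|v_j||e_j|\le2\sum_jU_jp_j\le2\sqrt{2m}\,\bar s\le\tfrac12.$$
Hence $\sum_{\tau\le t}r_\tau\le2m$.

Fix a block with $D_j<\omega_j^2$ at time $t+1$. Let $t_0\le t$ be the last time at which $D_j\ge\omega_j^2$; it exists because $D_j=1$ initially. By (4), step $t_0$ lowers $D_j$ by at most $\bar s^2\le\omega^2/(2N)$. By Lemma 2, the later steps together lower it by at most
$$\frac{\omega^2}{4mN}\cdot2m=\frac{\omega^2}{2N}.$$
So $D_j\ge(1-1/N)\omega_j^2$ at time $t+1$, which completes the induction.

All claims now follow except the bound on the step lengths. By (4), $s^2=\sum_j(D_j-D_j^++Nq_j^2)$. Each $D_j$ starts at $1$ and stays positive, so Lemma 1 gives
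$$\sum_{t<T}s_t^2\le m+\frac{2m}{48}\le2m.\qquad\blacksquare$$

### A.3 Scalar RMSProp

We first bound the gradient at the states covered by Theorem 1. Assumption 1 and Cauchy–Schwarz give
$$\|e\|_\Lambda/\chi\le\|\nabla\ell\|_{\Lambda^{-1}}\le\|e\|_\Lambda.$$
Since $|a_j|\le U_j$, the quantity $\|\nabla L\|^2$ lies between $\sum_jU_j^{2n}|\nabla_j\ell|^2$ and $N$ times this sum.

We have $\lambda_jU_j^{2n}\ge1/4$, by (7) when $U_j\le1$ and trivially otherwise. We also have $\|e\|^2\le4\sum_jU_j^{2N}\le4(2m)^N$. Hence
$$\frac{\|e\|_\Lambda^2}{4\chi^2}\le\|\nabla L\|^2\le G:=4N\kappa^2(2m)^{2N}.\tag{12}$$

Because $\nu_t\ge(1-\beta_2)\|\nabla L(w_t)\|^2$, Scalar RMSProp always satisfies
$$s_t\le\eta/\sqrt{1-\beta_2}.\tag{13}$$

**Lemma 3.** *Let $\zeta_t=\nu_t+\epsilon$. Suppose that $\zeta_0,\dots,\zeta_T$ are positive and within a factor $\exp(\gamma)$ of one another. Suppose also that $\sum_{t\le T}s_t^2\le2m$ and $\eta^2\le1-\beta_2$. Then*
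$$\sum_{t<T}\frac{\nu_t}{\zeta_t}\le\frac{5m(\gamma+1)}{\eta^2}.$$

*Proof.* Put $x_t=(1-\beta_2)s_t^2/\eta^2\in[0,1]$. The recursion for $\nu$ reads
$$(1-x_t)\zeta_t=\zeta_{t-1}-(1-\beta_2)\nu_{t-1}.$$
We claim that
$$\log\frac{\zeta_t}{\zeta_{t-1}}\le2(\gamma+1)x_t-(1-\beta_2)\frac{\nu_{t-1}}{\zeta_{t-1}}.$$
For $x_t\le1/2$, take logarithms in the recursion and use $-\log(1-x_t)\le2x_t$. For $x_t>1/2$, the left side is at most $\gamma$ and the right side is at least $\gamma$.

Summing over $1\le t\le T$ bounds the desired sum by $4m(\gamma+1)/\eta^2+\gamma/(1-\beta_2)$. The lemma follows because $\eta^2\le1-\beta_2$. $\blacksquare$

**Proof of Theorem 2(a).** Suppose that none of $w_0,\dots,w_T$ is $\delta$-accurate. The bound on $\eta$ and (13) give
$$s_t\le\sqrt\delta\,\rho\bar h/(2\chi)\le\bar s.$$
If the steps before time $t\le T$ are admissible, then (12) gives $\|\nabla L(w_t)\|\ge\sqrt\delta\rho/(2\chi)$. Hence $h_t=s_t/\|\nabla L(w_t)\|\le\bar h$. By induction, steps $0,\dots,T$ are all admissible, and Theorem 1 applies to them.

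Each $\zeta_t=\nu_t$ lies between $(1-\beta_2)\delta\rho^2/(4\chi^2)$ and $G$. Lemma 3 therefore applies with $\gamma\le C\Gamma_\delta$. Each summand in that lemma equals $1$, so $T\le Cm\Gamma_\delta/\eta^2$. $\blacksquare$

**Proof of Theorem 2(b).** Every step is admissible, by (13) and $h_t\le\eta/\sqrt\epsilon=\bar h$. Moreover,
$$\epsilon=(1-\beta_2)\bar s^2/\bar h^2\ge\frac{1-\beta_2}{625N\chi}.$$
So Lemma 3 holds for every $T$, with $\gamma=\log(1+G/\epsilon)\le C\Gamma_1$. In particular, at most $10m(\gamma+1)/\eta^2$ steps have $\nu_t>\epsilon$.

At every other step, $h_t\ge\bar h/\sqrt2$. If such an iterate is not $\delta$-accurate, then $r_t\ge\bar h\delta\rho^2/(\sqrt2\chi)$. Since $\sum_tr_t\le2m$, there are at most $3m\chi/(\bar h\rho^2\delta)$ such iterates.

Adding the two counts gives the stated bound. It is finite for every $\delta>0$, so $\theta(w_t)\to\theta^*$. $\blacksquare$

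### A.4 The Separation

This section proves Theorem 3.

**The instance.** Let $\lambda_j=2^j$ for $j=0,\dots,k$. We use
$$\ell(\theta)=\tfrac12\sum_i\mu_i(\theta_i-\theta_i^*)^2,\qquad \theta_i^*=\rho\sqrt{\frac{b_i}{2\mu_i}},\qquad \sum_ib_i=1,$$
where $i$ indexes coordinates. Coordinate $i$ belongs to the block $j$ for which $2^{j-1}<\mu_i\le2^j$. Then $\Lambda/2\preceq\nabla^2\ell\preceq\Lambda$ and $\|\theta^*\|_\Lambda\le\rho$, so Assumption 1 holds with $\chi=2$. Also $L(w_0)=\rho^2/4$. There are two families of coordinates.

- **Chebyshev coordinates.** Let $K=\lfloor\sqrt\kappa/4\rfloor$. Let $1=\mu_0<\dots<\mu_K=\kappa$ be the extremal points of the degree-$K$ Chebyshev polynomial on $[1,\kappa]$. Let $\mathcal L_i$ be their Lagrange basis polynomials, and put $\tau=\sum_i|\mathcal L_i(0)|$. Set $b_i=|\mathcal L_i(0)|/(4\tau)$, and then add $1/2$ to $b_0$.
- **Grid coordinates.** Each block $j\ge1$ receives $M+1$ further coordinates, with eigenvalues $\lambda_j(1-l/(4M))$ for $l=0,\dots,M$. Each has $b_i=1/(4k(M+1))$. The integer $M$ is chosen in Part 3.

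Write $\psi=(1-\xi)^n$ for the block containing coordinate $i$. Equation (2) becomes
$$e_i^+=\psi\,(1-hu^{2n}\mu_i)\,e_i+(\psi-1)\theta_i^*.\tag{14}$$
A diagonal entry of the Hessian is at most its top eigenvalue. Hence, for every $i$,
$$S(w)\ge\partial^2L/\partial a_i^2=u^{2n}\mu_i.\tag{15}$$
In particular, $S(w_0)\ge\kappa$.

**Part 1.** We show by induction that, for $t\le\kappa/40$, every gain has $u^{2N}\in[1/2,2]$ and every coordinate has $|e_i|\le2\theta_i^*$.

Under these hypotheses, (15) and $h\le2/S$ give $h\le4/\kappa$ and $|1-hu^{2n}\mu_i|\le1$. In every block,
$$|\xi|\le\frac h{u^2}\sum_i\mu_i|e_i||\theta_i|\le\frac8\kappa\cdot6\sum_i\mu_i(\theta_i^*)^2=\frac{24\rho^2}\kappa\le\frac1{100N\kappa}.$$
So (14) yields
$$\big|e_i^+-(1-hu^{2n}\mu_i)e_i\big|\le6n|\xi|\,\theta_i^*\le\frac{\theta_i^*}{10\kappa}.$$
Over $\kappa/40$ steps, $|e_i|$ therefore stays below $(1+1/400)\theta_i^*$, and $u^{2N}=\prod_t(1-\xi_t)^{2N}$ stays in $[1/2,2]$. This closes the induction.

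The coordinate with $\mu_0=1$ moves by at most $(16+0.1)\theta_0^*/\kappa$ per step. Hence $|e_0|\ge\theta_0^*/2$ throughout. Since $b_0\ge1/2$,
$$L(w_t)\ge(\theta_0^*)^2/8\ge\rho^2/32=L(w_0)/8.$$

**Part 2.** This is the classical extremal polynomial argument (Greenbaum, 1979). At initialization the linearized network is $\theta=a$. After $t$ steps of a method of the stated kind, $e_i=-P(\mu_i)\theta_i^*$ for some polynomial $P$ of degree at most $t$ with $P(0)=1$.

For $t\le K$, Lagrange interpolation gives $1\le\sum_{i\le K}|\mathcal L_i(0)||P(\mu_i)|$. By Jensen's inequality,
$$\frac{\ell(\theta)}{\ell(0)}=\sum_ib_iP(\mu_i)^2\ge\frac1{4\tau^2}.$$
Both $\mathcal L_i(0)$ and the values of the Chebyshev polynomial at $\mu_i$ alternate in sign. Interpolating that polynomial at $0$ gives
$$\tau=\cosh\Big(K\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)\le\cosh\tfrac23<\sqrt2.$$
So the loss ratio is at least $1/8$.

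**Part 3.** Consider the run in Theorem 2(b), and let $\gamma=\log(1+G/\epsilon)$. For $0\le x\le G/\epsilon$ we have $\log(1+x)\le(1+\gamma)x/(1+x)$. Applying this with $x=\nu_t/\epsilon$, and then Lemma 3, gives
$$\sum_{t\ge0}\log\frac{\bar h}{h_t}\le M_0:=\frac{3m(\gamma+1)^2}{\eta^2}.\tag{16}$$
The number $M_0$ does not depend on $M$.

Fix a block $j\ge1$. Its gain stays positive, because $|\xi|<1$ at every step. By (14), its errors are $e_i=-P_t(\mu_i)\theta_i^*$, where
$$P_0=1,\qquad P_{t+1}(x)=\psi_t(1-h_tu_t^{2n}x)P_t(x)+1-\psi_t.$$
Since $\prod_{t<M}\psi_t=u_M^n$, the leading coefficient of $P_M$ has modulus
$$c=u_M^n\prod_{t<M}h_tu_t^{2n}.$$

The $M$-th finite difference of $P_M$ along the grid has modulus $c\,M!\,(\lambda_j/(4M))^M$. It is also at most $2^M\max|P_M|$, with the maximum taken over the grid. Using $M!\ge M^M\exp(-M)$, we obtain
$$\prod_{t<M}\big(h_tu_t^{2n}\lambda_j\big)\le8^M\exp(M)\,\frac{\max|P_M|}{u_M^n}.\tag{17}$$

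The bounds in Section A.3 give $|e_i|\le2(2m)^{N/2}$ and $u_M^n\ge1/(2\sqrt\kappa)$. On the grid, $\theta_i^*\ge\rho/\sqrt{8k(M+1)\kappa}$. The last fraction in (17) is therefore at most
$$4\kappa(2m)^{N/2}\sqrt{8k(M+1)}/\rho.$$
Choose $M\ge M_0$ so large that this is at most $\exp(M)$.

Let $D_j(M)$ be the imbalance at time $M$. Since $D_j$ is non-increasing, $u_t^2\ge D_j(M)$ for all $t<M$. Then (16) and (17) imply
$$\lambda_jD_j(M)^n\le8\exp(3)/\bar h\le161/\bar h.$$
This bound persists at later times. It also holds for $j=0$, since $\lambda_0=1$ and $D_0\le1$.

Finally, each $D_j$ decreases to a positive limit, and $\theta\to\theta^*$. The relation $u^{2n}(u^2-D)=|\theta_j|^2$ determines $u\ge\sqrt D$ continuously. So the gains and weights converge to a minimizer $w_\infty$.

At $w_\infty$ the residual vanishes, and the Hessian is $J^\top\nabla^2\ell\,J$, where $J$ is the Jacobian of $\theta(w)$. In each block, $JJ^\top=u^{2n}(I+naa^\top/u^2)$. By (7), $|a|/u=|\theta_j^*|/u^N\le2\rho$, so $u^2\le D_j/(1-4\rho^2)$. Therefore
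$$S(w_\infty)\le\frac{1+4n\rho^2}{(1-4\rho^2)^n}\,\max_j\lambda_jD_j^n\le\frac{200}{\bar h}=2400\,mN\kappa^{2/N}.\qquad\blacksquare$$
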